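# Weight Decay Drives Selective State-Space Models to the Stability Boundary: The Learned Spectrum and a Sharp Generalization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) admit generalization bounds that do not depend on the sequence length $T$, provided the state matrix keeps a fixed stability margin. Honarpisheh, Bozdag, Camps and Sznaier proved such a bound, and conjectured from experiments that training favors the stability boundary. We prove this bias for a wide selective block trained with weight decay on i.i.d. tokens, and we compute its cost. With noisy labels and $o(T)$ samples, every minimizer has spectral abscissa within $\ln^9T/T$ of zero, even if the task needs no memory. Learning a fixed, strictly stable teacher with $d$ channels then has an all-or-nothing threshold at
$$m^*=\frac{d(d+1)}{4\pi^2}\ln^2T$$
samples. Above it, the test error vanishes. With $\alpha m^*$ samples and $0<\alpha<1$, the model fits the data but predicts no better than a constant, and the memory lengths it uses fill the range from $T^{1-\sqrt\alpha}$ to $T$. Unregularized gradient flow from a multiscale initialization fails in the same way and uses the same range.

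## 1 Introduction

Selective SSMs, the core of Mamba [2], summarize a sequence through a linear recurrence with an input-dependent step size. Their generalization theory is organized around stability. Bounds for stable linear time-invariant (LTI) models appear in [3, 4], and length-independent bounds for selective models in [1, 5]. In the bound of Honarpisheh et al. [1], the deciding quantity is the spectral abscissa $s_{\mathbf A}$ of the state matrix. The capacity is bounded in $T$ for fixed $s_{\mathbf A}<0$ and grows with $T$ otherwise.

The state matrix is learned, so the value of these guarantees depends on where training puts it. The experiments in [1] led its authors to suggest that selective SSMs are implicitly biased toward $s_{\mathbf A}\approx0$. Their explanation was that the model needs long-range information, and they observed no loss of generalization with length. Song [6] has since proved that targets with power-law memory force a recurrence toward the boundary. Two questions remain. Does training go to the boundary when the task gives it no reason to? If so, is the trained model still length-independent?

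We show that the answers are yes and no, respectively. A state that remembers $H$ tokens fluctuates by about $\sqrt H$ from one sequence to another. Very small weights on slow states can therefore tell the training sequences apart, whether or not the remembered tokens matter. This way of fitting is limited only by the near-collinearity of real exponentials, and we determine the limit exactly. The contributions are the following.

- **Bias.** Weight decay on the input and output projections forces the unpenalized state matrix to within $\mathrm{polylog}(T)/T$ of the boundary (Theorem 3.1).
- **Cost.** The trained model has a sharp sample threshold at $m^*$, whose constant does not depend on the token law, the gate or the teacher (Theorem 3.2). With complex eigenvalues the cost rises to at least $T^{1-o(1)}$ (Proposition 4.1).
- **Spectrum.** Below the threshold we identify the norm and all the timescales of the learned model, for weight decay and for gradient flow on all parameters (Theorems 3.3 and 3.4).

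## 2 Preliminaries

### 2.1 Notation

There are $d$ channels, $N$ states per channel and $m$ i.i.d. samples $(u_{(i)},z_{(i)})$. We put
$$L=\ln T,\qquad \kappa=\frac{d(d+1)}2,\qquad m^*=\frac{\kappa L^2}{2\pi^2}.$$
The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices, and that of $L^2(0,\infty)$ for functions of time.

All limits are as $T\to\infty$, with $d$, the token law and the bounds $\mathfrak B_{(\cdot)}$ fixed. Inequalities are claimed for large $T$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines, but never depend on $T,m,N$ or the regularization strength.

### 2.2 State-Space Models

We study the selective block of [1]:
$$x[t+1]=e^{\Delta[t]\mathbf A_c}x[t]+\Delta[t](\mathbf I_d\otimes \mathbf W_Bu[t])u[t],\qquad \Delta[t]=\ln\big(1+e^{p+q^\top u[t]}\big),$$
with $x[0]=0$ and output $f_\theta(u)=w^\top(\mathbf I_d\otimes u[T]^\top\mathbf W_C^\top)x[T]$. We call $\gamma=(p,q)$ the *gate*.

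As in Mamba, $\mathbf A_c=\operatorname{diag}(-a_{jn})$ is real and diagonal. The numbers $a_{jn}$ are its *rates*, so $s_{\mathbf A}=-\min a_{jn}$. Each sequence ends with a fixed readout token $u[T]=u_\star$ of unit norm.

Number the other tokens backward, as $v_k=u[T-k]$ for $1\le k\le T$. Put $\Delta_k=\Delta[T-k]$ and $\tau_k=\Delta_1+\dots+\Delta_{k-1}$. For a filter $h$, define
$$\Phi[h](u)=\sum_{k=1}^Th(\tau_k)\Delta_kv_kv_k^\top,\qquad \Phi_a=\Phi[e^{-a\tau}].$$
Let $b_n,c_n$ be the rows of $\mathbf W_B,\mathbf W_C$, and let $\mathbf e_j$ be the coordinate vectors. Unrolling gives
$$f_\theta(u)=\sum_{n=1}^N(c_n^\top u_\star)\,\varphi_n(u),\qquad \varphi_n(u)=\sum_{j=1}^dw_j\,b_n^\top\Phi_{a_{jn}}(u)\mathbf e_j.\tag{1}$$

The term indexed by $(j,n)$ is a *mode*. The *scale* of a rate $a$, or of its mode, is $\log_T(1/a)$ clipped to $[0,1]$. A mode of scale $s$ remembers about $T^s$ tokens. We measure weights by
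$$\Omega(\theta)=\tfrac12\big(\|\mathbf W_B\|^2+\|\mathbf W_C\|^2\big),\qquad R(\theta)=\|w\|_1\sum_n|c_n^\top u_\star|\,\|b_n\|.$$

## 3 Spectrum and Generalization of Trained Selective SSMs

Training with weight decay $0<\lambda\le1$ means minimizing
$$J(\theta)=\frac1m\sum_{i=1}^ml\big(f_\theta(u_{(i)}),z_{(i)}\big)+\lambda\,\Omega(\theta)\tag{2}$$
over all parameters. The state matrix is not penalized. We write $\widehat{\mathcal L}(f)$ for the mean squared training error. As in [1], test performance is measured by a bounded Lipschitz loss:
$$\mathcal E(f)=\mathbb E\min\{1,|f(u)-z|\},\qquad \mathcal E_0=\inf_{t\in\mathbb R}\mathbb E\min\{1,|t-z|\}.$$
Thus $\mathcal E_0$ is the error of the best constant prediction.

### 3.1 Main Results

The first two assumptions are in force throughout.

**Assumption 3.1 (Input).** We have $d\ge2$ and $|z|\le\mathfrak B_z$. The tokens $v_k$ are i.i.d. with $\|v_k\|\le\mathfrak B_u$. No nonzero symmetric matrix $M$ makes $v_1^\top Mv_1$ almost surely constant.

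**Assumption 3.2 (Parameters).** The parameter set $\Theta$ is given by $0\le a_{jn}\le\mathfrak B_{\mathbf A}$, by $|p|,\|q\|\le\mathfrak B_q$, and by $\|w\|\le1$. Here $\mathfrak B_{\mathbf A}\ge2$ and $\mathfrak B_q\ge0$.

The nondegeneracy condition holds for tokens with a density, and for a generically embedded vocabulary of more than $\kappa$ words. Nonnegative rates are the closure of Mamba's parametrization. On $\Theta$ we have $R\le\sqrt d\,\Omega$.

For the first theorem, let $l(\cdot,z)\ge0$ be convex with a $C$-Lipschitz derivative $l'$, and let $l(0,z)\le C$. Call the task *noisy* if, for a fixed $c_0>0$,
$$\mathbb P\big(|l'(F(u),z)|\ge c_0\big)\ge c_0\tag{3}$$
for every measurable $F$. Call it *nontrivial* if (3) holds for $F=0$. For example, binary labels flipped with a fixed probability in $(0,1)$ are noisy under both squared loss and cross-entropy.

**Theorem 3.1 (Bias toward the boundary).** *Suppose $(z,v_1,\dots,v_{\lfloor T/2\rfloor})$ is independent of the older tokens. Let $m\to\infty$, $m=o(T)$, $N\ge m+2$ and $\lambda\ge1/T$. Then w.h.p. every minimizer of (2) satisfies:*

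*(a) $s_{\mathbf A}\ge-m\ln^6T/T$, if the task is nontrivial;*

*(b) $s_{\mathbf A}\ge-\ln^9T/T$, if the task is noisy.*

The rate of a mode with zero weight can be changed freely. Since the theorem covers every minimizer, some mode this close to the boundary must have nonzero weight.

The remaining results use squared loss. A task has *short memory* if $\liminf\mathcal E_0>0$ and, for some $k=T^{o(1)}$, there is a variable $z'$ independent of $(v_{k+1},\dots,v_T)$ with $\mathbb E|z-z'|\to0$. A task is *realizable* if $z=f_{\theta^*}(u)$ for a teacher $\theta^*\in\Theta$ of fixed width that has $s_{\mathbf A}<0$ and does not depend on $T$. A realizable task has short memory unless the teacher's output tends to a constant.

**Theorem 3.2 (Sharp threshold).** *Let $N\ge m+1$. Then w.h.p. every minimizer $\hat\theta$ of (2) satisfies the following.*

*(a) If the task has short memory and $\limsup m/m^*<1$, then*
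$$\widehat{\mathcal L}(f_{\hat\theta})=o(1)\qquad\text{and}\qquad\mathcal E(f_{\hat\theta})\ge\mathcal E_0-o(1).$$

*(b) If the task is realizable, $\liminf m/m^*>1$, $m\le T$ and $\lambda\to0$, then $\mathcal E(f_{\hat\theta})=o(1)$.*

**Theorem 3.3 (Learned spectrum).** *In Theorem 3.2(a), suppose $m/m^*\to\alpha\in(0,1)$, and put $\beta_\alpha=1-\sqrt\alpha$. Fix $s\in[0,\beta_\alpha)$ and a nonempty open interval $U\subset(\beta_\alpha,1)$. There is $\delta>0$ such that w.h.p. every minimizer satisfies the following.*

*(a) Its norm is $R(\hat\theta)=T^{-\beta_\alpha/2+o(1)}$.*

*(b) Its modes of scale at most $s$ sum to a constant plus $o(1)$, on all training inputs and on a set of test inputs of probability $1-o(1)$.*

*(c) It needs modes with scale in $U$. Every model without such modes and with $R\le R(\hat\theta)$ has $\widehat{\mathcal L}>\delta$.*

These conclusions also hold without a penalty and without assuming that a global minimizer has been found.

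**Theorem 3.4 (Gradient flow).** *Write $a_{jn}=e^{-x_{jn}}$ and let $N\ge\ln^3T$. Initialize the $x_{jn}$ uniformly on $[0,\ln T]$ and the $b_n$ uniformly on the unit sphere, all independently. Start from $\mathbf W_C=0$, $w=d^{-1/2}(1,\dots,1)$ and any fixed gate. Run unconstrained gradient flow on $\widehat{\mathcal L}$ in all of $(x,\mathbf W_B,\mathbf W_C,p,q,w)$.*

*If the task has short memory and $m/m^*\to\alpha\in(0,1)$, then w.h.p. the flow converges to an exact interpolant. Its limit satisfies the conclusions of Theorems 3.2(a) and 3.3.*

*Proof sketch.* For Theorem 3.1, the best model with a stability margin hardly sees the older half of each sequence. Its residuals are therefore essentially independent of those tokens. A new state with rate zero has chance correlation of order $\sqrt{T/m}$ with residuals of unit size. This exceeds the price $\lambda$ of using that state.

For the other theorems, give the model a norm budget $T^{-\beta/2}$. A mode of scale $s$ fluctuates by $T^{s/2}$, which leaves a surplus of $T^{(s-\beta)/2}$. Müntz's distance formula shows that packing $\varrho$ rates into each unit of $\ln a$ costs a factor $e^{\pi^2\varrho/2}$ in conditioning. The surplus thus pays for a density $\varrho=(s-\beta)L/\pi^2$. Each filter supplies $\kappa$ nearly Gaussian features, for a total of
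$$\frac{\kappa L^2}{\pi^2}\int_\beta^1(s-\beta)\,ds=(1-\beta)^2m^*.$$
With fewer samples, any labels can be fitted within the budget (Proposition E.1). With more, every fit within the budget generalizes (Proposition E.2). When $\beta>0$, the weights are too small to respond to recent tokens, so generalization is impossible. Appendices B–G give the complete proofs.

**Remark 3.1 (Attention).** At rate zero and constant step size, (1) is linear attention, as noted in [1]. Theorem 3.1 says that weight decay recruits a component with almost the same global reach, even for a local task.

## 4 Analysis

Table 1 compares the same training objective under three constraints on the spectrum.

**Table 1.** Samples needed by weight decay on a realizable short-memory task.

| Allowed eigenvalues | Dependence on $T$ | Result |
|---|---|---|
| Real, $s_{\mathbf A}\le-a_0<0$ | none | Proposition 4.1(a) |
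| Real, $s_{\mathbf A}\le0$ | $(1+o(1))\frac{d(d+1)}{4\pi^2}\ln^2T$ | Theorem 3.2 |
| Complex, $s_{\mathbf A}\le0$, constant step | at least $T^{1-o(1)}$ | Proposition 4.1(b) |

**Proposition 4.1.** *Consider minimizers of (2) with squared loss.*

*(a) Restrict the rates of both model and teacher to $[a_0,\mathfrak B_{\mathbf A}]$, with $a_0>0$ fixed. On a realizable task with $N\ge m+1$ and $\lambda\to0$, w.h.p. $\mathcal E=o(1)$ whenever $m\to\infty$, however slowly.*

*(b) Set $p=q=0$. Let the state matrix of each channel consist of at least $m+1$ diagonal blocks $\left(\begin{smallmatrix}-a&-\omega\\ \omega&-a\end{smallmatrix}\right)$, with $0\le a\le\mathfrak B_{\mathbf A}$ and $|\omega|\le\pi/\ln2$. On a short-memory task with $m\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, w.h.p. $\mathcal E\ge\mathcal E_0-o(1)$.*

**Length independence.** The bound of [1] contains the factor $S_2=\sum_{t<T}t\rho_{\mathbf A}^t$, where $\rho_{\mathbf A}\ge e^{Cs_{\mathbf A}}$. At the minimizers of Theorem 3.1(b), this factor is at least $T^{2-o(1)}$. Theorem 3.2 shows that no sharper analysis can restore length independence. With a fixed number of samples, prepending enough irrelevant tokens destroys learning. A stability margin prevents this, but it has to be imposed.

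**Why the effect is mild.** At $\rho_{\mathbf A}=1$, the bound of [1] asks for order $T^4$ samples, while the true requirement is of order $\ln^2T$. A real diagonal model can therefore sit near the boundary and still show the flat generalization curves reported in [1]. This depends on the spectrum being real, as the last row of Table 1 shows.

**Reading learned timescales.** In Theorem 3.3, the model uses a broad range of long timescales that depends only on $m$, $d$ and $T$. Such a spectrum is therefore not by itself evidence of long-range structure in the data.

## 5 Conclusion and Future Work

Weight decay moves a wide selective SSM to the stability boundary even when the task has no long memory. The price is a sample threshold at $d(d+1)\ln^2T/(4\pi^2)$. Natural next questions are the threshold under cross-entropy, its analogue for dependent tokens and deep stacks, and the effect of the recruited modes on test sequences longer than $T$.

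## 6 Limitations

The results concern one wide block with i.i.d. tokens, a fixed readout token and fixed $d$. They are asymptotic in $\ln T$, and we report no experiments. The bias conjectured in [1] is proved for global minimizers with nonpositive spectrum. We do not analyze the transient from an unstable initialization. For gradient flow we prove only the failure side of the threshold, from an initialization that already contains slow rates. Architectures that normalize each state by a function of its eigenvalue, such as [11], are not covered.

## Appendix A. Related Work

**Stability and generalization.** The bounds in [1, 3–5] do not determine the spectrum that training selects. The closest result forcing near-criticality is [6], where the cause is the memory of the target. Here the cause is the finite sample, and the target can be strictly stable.

**Implicit bias.** The implicit bias of SSMs is studied in [7, 8], and the training dynamics of a simplified Mamba block in [9]. The failure of generalization in [7] comes from specially chosen examples, whereas our inputs are random. Tong et al. [10] show that weak gating lets irrelevant tokens accumulate enough variance to destroy retrieval. The large gain of slow modes also motivates the normalization in [11]. Overfitting through a redundant pole goes back to Hannan [12], and the loss of signal to irrelevant features under minimum-norm interpolation is analyzed in [13]. To our knowledge, none of these works gives a task-independent bias toward the boundary or a sharp threshold in $T$.

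**Exponential sums.** An $O(\ln^2T)$ bound on the effective dimension of real exponentials underlies spectral filtering [14], through the estimates of [15]. A related square-logarithmic law appears in [6]. Linearly tapered node densities are known in rational approximation [16]. Lemma C.1 is a form of the Markov inequalities for Müntz systems [17]. The path-length argument at the end of Appendix G follows [18].

## Appendix B. Useful Lemmas

We use four published results.

**(F1) Müntz systems [17].** Let $a_1,\dots,a_K>0$ be distinct, and let $V=\operatorname{span}\{e^{-a_j\tau}\}\subset L^2(0,\infty)$. For $a>0$,
$$\operatorname{dist}(e^{-a\tau},V)=\frac1{\sqrt{2a}}\prod_j\left|\frac{a-a_j}{a+a_j}\right|.$$
An orthonormal basis of $V$ is given by the functions $\chi_j$ with Laplace transforms
$$E_j(\zeta)=\frac{\sqrt{2a_j}}{\zeta+a_j}\prod_{i<j}\frac{\zeta-a_i}{\zeta+a_i}.$$

**(F2) Strong approximation [19].** Consider the partial sums $S_k$, $k\le T$, of i.i.d. bounded centered vectors with identity covariance. They can be coupled with a standard Brownian motion $B$ so that
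$$\mathbb P\Big(\max_{k\le T}\|S_k-B(k)\|>C\ln T+t\Big)\le e^{-t/C}.$$
The constant depends only on the dimension and the bound.

**(F3) Random matrices [20].** For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$. For i.i.d. bounded centered entries of variance one, the same holds with $C(\sqrt{n_2}+t)$.

**(F4) The VC inequality [21].** Let $F$ range over an affine space of functions of dimension at most $D\ge1$, and fix extended-real functions $t_1,t_2$. The events $\{F(u)\notin(t_1(z),t_2(z))\}$ have VC dimension $O(D)$. With probability at least $1-2e^{-2m\eta^2}$, their empirical and true probabilities all differ by at most $C\sqrt{D/m}+\eta$.

The step sizes lie in a fixed interval $[\Delta_-,\Delta_+]$ with $\Delta_->0$. Put $t_*=\Delta_-T$. Let $\Gamma_T$ be a $T^{-4}$-net of the allowed gates, of size at most $e^{CL}$.

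**Lemma B.1.** *Let $0\le a\le\mathfrak B_{\mathbf A}$.*

*(a) We have $\|\Phi_a\|\le C\min\{T,1/a\}$, and $\Phi_a$ is $CT^2$-Lipschitz in the gate.*

*(b) Changing $v_1,\dots,v_k$ changes $\Phi_a$ by at most $Ck$.*

*(c) Fix the gate, and let $a$ range over $[0,1/T]$ or over an interval $[b/2,b]$. The entries of $\Phi_a$ are uniformly within $CT^{-3}$ of one linear space of functions of $u$, of dimension at most $CL$.*

*Proof.* Part (a) follows from $\tau_k\ge(k-1)\Delta_-$ and $\|\nabla_\gamma\tau_k\|\le Ck$.

For (b), the first $k$ terms have total size at most $Ck$. The remaining terms sum to $e^{-a\tau_{k+1}}$ times a matrix that does not change. If $a>0$, this matrix has norm at most $C/a$, and the factor changes by at most $Cak$. If $a=0$, the factor does not change.

For (c), on $[b/2,b]$ use
$$e^{-a\tau}=\sum_{i\ge0}(1-a/b)^i\,\frac{e^{-b\tau}(b\tau)^i}{i!},$$
whose $i$th term is at most $2^{-i}$. On $[0,1/T]$ use the Taylor series at zero. In both cases, $CL$ terms give error at most $T^{-4}$ for $\tau\le\Delta_+T$. ∎

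For each gate, put $\bar\Delta=\mathbb E\Delta_1$ and $\Psi=\mathbb E[\Delta_1v_1v_1^\top]/\bar\Delta$. Assumption 3.1 gives $\Psi\succeq c\mathbf I$. Define
$$S_k=\sum_{i\le k}\Delta_i(v_iv_i^\top-\Psi),\qquad Y(\tau)=\sum_{k\le k(\tau)}\Delta_kv_kv_k^\top-\tau\Psi,$$
where $k(\tau)=\#\{k\le T:\tau_k<\tau\}$. Both $k(\tau)$ and $\|Y(\tau)\|$ are at most $C(1+\tau)$. For $\tau\le t_*$ we have $|\tau_{k(\tau)+1}-\tau|\le\Delta_+$, and hence $Y(\tau)=S_{k(\tau)}+O(1)$. For a sum $h$ of decaying exponentials, integration by parts gives
$$\Phi[h]=\Psi\int_0^\infty h\,d\tau-\int_0^\infty h'Y\,d\tau.\tag{4}$$

Call an input *typical* if, for every gate and every $k\le T$, both $\sum_{i\le k}\Delta_i$ and $\sum_{i\le k}\Delta_iv_iv_i^\top$ are within $L^2\sqrt k$ of their means.

**Lemma B.2.** *An input is typical with probability at least $1-e^{-cL^4}$. On a typical input, for every gate,*
$$\|Y(\tau)\|\le CL^2\sqrt{1+\tau}\qquad(\tau\le t_*),\tag{5}$$
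$$\|\Phi_a-\Psi/a\|\le CL^2/\sqrt a\qquad(L^2/T\le a\le\mathfrak B_{\mathbf A}).\tag{6}$$

*Proof.* Apply Hoeffding's inequality at level $L^2\sqrt k/2$, with a union bound over $k$ and $\Gamma_T$. The centered sums are $Ck$-Lipschitz in the gate, so the estimate extends to all gates. Typicality gives $\|S_k\|\le CL^2\sqrt k$, which proves (5). Substituting (5) into (4) proves (6), because the integral beyond $t_*$ is at most $CTe^{-\Delta_-L^2}$. ∎

In particular, w.h.p. all training inputs are typical when $m\le T$.

**Lemma B.3.** *Let $\mathcal A\subset\mathbb R^m$ be compact, and suppose $\max_{\varphi\in\mathcal A}r^\top\varphi\ge G>0$ for every unit vector $r$. Then every $z\in\mathbb R^m$ is a combination of $m+1$ points of $\mathcal A$ with nonnegative weights of sum at most $\|z\|/G$.*

*Proof.* By separation, the convex hull of $\mathcal A$ contains the ball of radius $G$. Apply Carathéodory's theorem. ∎

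## Appendix C. Exponential Sums

**Lemma C.1.** *If $h$ is a combination of $K$ exponentials with rates in $[a_-,a_+]\subset(0,\infty)$, then*
$$\|h'\|\le2Ka_+\|h\|,\qquad\|\tau h'\|\le2K^{3/2}\|h\|,\qquad\|e^{a_-\tau/(4K)}h\|\le2\sqrt K\|h\|.$$

*Proof.* Use the basis in (F1). We have $\chi_j(0)=\sqrt{2a_j}$ and $\chi_j'\in\operatorname{span}(\chi_1,\dots,\chi_j)$. Integration by parts gives $\langle\chi_j',\chi_j\rangle=-a_j$, and $\langle\chi_j',\chi_i\rangle=-2\sqrt{a_ia_j}$ for $i<j$. The matrix of differentiation thus has entries of size at most $2a_+$, which proves the first bound.

The Laplace transform of $\tau\chi_j'$ is $-E_j-\zeta E_j'$. On the imaginary axis,
$$\left|\frac{\zeta E_j'}{E_j}\right|\le1+\sum_{i<j}\frac{2a_i|\zeta|}{|\zeta|^2+a_i^2}\le j.$$
Plancherel's theorem gives $\|\tau\chi_j'\|\le K+1$.

On the line $\Re\zeta=-a_-/(4K)$, each factor $(\zeta-a_i)/(\zeta+a_i)$ has modulus at most $1+2/(4K-1)$. Plancherel's theorem on this line gives $\|e^{a_-\tau/(4K)}\chi_j\|\le e^{1/2}\sqrt{4/3}<2$. The last two bounds follow by expanding $h$ in the basis and applying Cauchy–Schwarz. ∎

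Fix $\epsilon_0>0$. Call $h$ *regular* if it is a combination of at most $L^3$ exponentials with scales in $[\epsilon_0,1-\epsilon_0]$. For regular $h$, Lemma C.1 implies
$$\|(\tau+T^{\epsilon_0})h'\|\le L^C\|h\|,\qquad\int_{t_*}^\infty(1+\tau)|h'|\,d\tau\le T^{-1}\|h\|.\tag{7}$$
For the second estimate, apply the third bound of the lemma to $h'$, and use Cauchy–Schwarz with $a_-t_*/(4K)\ge cT^{\epsilon_0}/L^3$.

Now fix a nonzero Lipschitz function $g\ge0$ supported in $[\epsilon_0,1-\epsilon_0]$. Constants below may depend on $g$. Put
$$\varrho(x)=\frac L{\pi^2}g(x/L),\qquad K_0=\left\lfloor\int\varrho\right\rfloor.$$
For $1\le j\le K_0$, let $x_j$ be the smallest solution of $\int_0^{x_j}\varrho=j$. Put $a_j=e^{-x_j}$, $s_j=x_j/L$ and $V_g=\operatorname{span}\{e^{-a_j\tau}\}$. Each $s_j$ lies in the support of $g$.

**Lemma C.2.**

*(a) If $a=T^{-s}$, then $\operatorname{dist}(e^{-a\tau},V_g)\le L^CT^{(s-g(s))/2}$.*

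*(b) If $h=\sum_jt_je^{-a_j\tau}$, then $|t_j|\le L^CT^{(g(s_j)-s_j)/2}\|h\|$.*

*Proof.* Put $\phi(x)=\ln\coth(|x|/2)$. For $a=e^{-x}$, the $j$th factor in the distance formula is $e^{-\phi(x-x_j)}$. Moreover,
$$\int_{\mathbb R}\phi=4\sum_{k\text{ odd}}k^{-2}=\frac{\pi^2}2.$$
The nodes are at least $\sigma=c/L$ apart. Let $\tilde\phi=\min\{\phi,\phi(\sigma)\}$, and note that $\phi(\sigma)=O(\ln L)$.

The number of nodes in any interval differs from its $\varrho$-mass by at most two. Integrating this over the level sets of $\tilde\phi$ gives
$$\sum_j\tilde\phi(x-x_j)=\int\tilde\phi(x-y)\varrho(y)\,dy+O(\ln L).$$
Replacing $\tilde\phi$ by $\phi$ in the integral costs at most $CL\int_{-\sigma}^\sigma\phi=O(\ln L)$. Replacing $\varrho(y)$ by $\varrho(x)$ then costs $O(1)$, since $\varrho$ is $C$-Lipschitz. Therefore, uniformly in $x$,
$$\sum_j\tilde\phi(x-x_j)=\tfrac L2g(x/L)+O(\ln L).$$
Since $\phi\ge\tilde\phi$, (F1) gives (a).

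The two functions agree on differences of distinct nodes. So the distance from $e^{-a_j\tau}$ to the span of the other exponentials is at least $L^{-C}T^{(s_j-g(s_j))/2}$. The norm $\|h\|$ is at least $|t_j|$ times this distance, which proves (b). ∎

Fix a gate and identify symmetric matrices with $\mathbb R^\kappa$. Let $\Sigma$ be the covariance of the centered vector $S_1$. Uniformly in the gate, $c\mathbf I\preceq\Sigma\preceq C\mathbf I$, because
$$\langle M,\Sigma M\rangle\ge\Delta_-^2\operatorname{Var}(v_1^\top Mv_1).$$
Let $h_1,\dots,h_{K_0-1}$ be an orthonormal basis of $\{h\in V_g:\int h=0\}$. Define
$$Z(u)=\Big(\bar\Delta^{1/2}\Sigma^{-1/2}\Phi[h_i](u)\Big)_{i<K_0}\in\mathbb R^K,\qquad K=\kappa(K_0-1)=\Big(2\int g+o(1)\Big)m^*.\tag{8}$$

**Lemma C.3.**

*(a) On a typical input, every regular $h$ satisfies $\|\Phi[h]-\Psi\int h\|\le L^C\|h\|$.*

*(b) For each gate, $Z(u)$ can be coupled with a standard Gaussian vector so that they are within $T^{-c}$, with probability at least $1-e^{-cL^3}$.*

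*Proof.* For (a), combine (4), (5) and (7) with
$$\int_0^{t_*}|h'|\sqrt{1+\tau}\,d\tau\le\|(1+\tau)h'\|\sqrt{\ln(1+t_*)}.$$

For (b), apply (F2) to $\Sigma^{-1/2}S_k$, and put $W(\tau)=\Sigma^{1/2}B(\tau/\bar\Delta)$. Except with probability $e^{-cL^3}$, the input is typical and:

- $\|S_k-\Sigma^{1/2}B(k)\|\le CL^3$ for all $k\le T$;
- $\|B(s)-B(t)\|\le L^2\sqrt{1+|s-t|}$ for all $s,t\le T$;
- $\|W(\tau)\|\le\tau$ for all $\tau\ge t_*$.

The last two statements follow from Gaussian tails, the reflection principle and a union bound over unit intervals.

For $\tau\le t_*$, typicality gives $|k(\tau)-\tau/\bar\Delta|\le CL^2\sqrt{1+\tau}$. Hence
$$\|Y(\tau)-W(\tau)\|\le CL^3(1+\tau)^{1/4}.$$
Since $\int h_i=0$, (4), (7) and Cauchy–Schwarz give
$$\Big\|\Phi[h_i]-\int h_i\,dW\Big\|\le L^C\Big(\int_0^\infty(\tau+T^{\epsilon_0})^{-3/2}d\tau\Big)^{1/2}+\frac CT\le L^CT^{-\epsilon_0/4}.$$
The integrals $\int h_i\,dW$ are independent centered Gaussians with covariance $\Sigma/\bar\Delta$. ∎

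## Appendix D. Proof for Theorem 3.1: Bias Toward the Boundary

In part (a), put $H=T/(mL^6)$. For $m\le L^3$, part (b) follows from part (a). So in part (b) assume $m>L^3$ and put $H=T/L^2$.

Let $\Theta_H=\{\theta\in\Theta:s_{\mathbf A}\le-1/H\}$, which we may assume is nonempty. Let $\mathcal B$ be the event that $\Theta_H$ contains a minimizer of $J$. We show that $\mathbb P(\mathcal B)\to0$.

**Step 1: remove the older tokens.** Define $f^\circ_\theta$ and $J^\circ$ by keeping only the terms $k\le T/2$ in $\Phi$. Comparison with the zero model shows that minimizers of $J$ or $J^\circ$ over $\Theta_H$ have $\Omega\le C/\lambda\le CT$. For $\theta\in\Theta_H$ satisfying this bound, $T/H\ge L^2$ gives
$$|f_\theta-f_\theta^\circ|\le e^{-cL^2},\qquad|J(\theta)-J^\circ(\theta)|\le e^{-cL^2}.\tag{9}$$

Condition on the labels and on the tokens with $k\le T/2$. Choose a minimizer $\theta'$ of $J^\circ$ over $\Theta_H$, depending only on these data.

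We may take $\|w\|=1$. If $w\ne0$, scale $w$ up and $\mathbf W_C$ down. If $w=0$, optimality forces $\Omega=0$, and any $w$ will do.

We may also take one state index to be unused. Put $t_n=|c_n^\top u_\star|\,\|b_n\|$, so that $\sum t_n\le\Omega$. By (1), the prediction vector is a nonnegative combination, with weights $t_n$, of feature vectors in $\mathbb R^m$ having unit $b_n$. Carathéodory's theorem reduces their number to $m+1$ without changing $\sum t_n$. Choosing $\|b_n\|=\sqrt{t_n}$ and $c_n=\sqrt{t_n}u_\star$ then gives $\Omega=\sum t_n$.

Define
$$r_i=l'(f^\circ_{\theta'}(u_{(i)}),z_{(i)}),\qquad\bar r=\frac1m\sum_ir_i,\qquad\rho^2=\frac1m\sum_ir_i^2,$$
$$Q=\frac1m\sum_ir_i\Phi_0(u_{(i)})w,$$
where $\Phi_0$ uses the gate of $\theta'$ and the whole sequence.

**Step 2: on $\mathcal B$, we have $\|Q\|<2\lambda$.** On $\mathcal B$, (9) gives $J(\theta')\le\min J+2e^{-cL^2}$. Suppose $\|Q\|\ge2\lambda$. Give the unused state rate zero in every channel, and set $b_n=-\sqrt t\,Q/\|Q\|$ and $c_n=\sqrt t\,u_\star$, with $t\le1$. By smoothness of the loss and (9), the increment of $J$ is at most
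$$-t\|Q\|+\lambda t+CT^2t^2+e^{-cL^2}.$$
Taking $t=\lambda/(2CT^2)$ lowers $J$ by at least $cT^{-4}$, a contradiction.

**Step 3: small $Q$ requires small residuals.** The vector $\Delta_1(w^\top v_1)v_1$ is not almost surely constant. If it were, the tokens would lie in $w^\perp$ or on a line through the origin, contradicting Assumption 3.1. By compactness, it has a coordinate with variance at least $c$, uniformly over gates and unit $w$.

Under our conditioning, the corresponding coordinate of $Q$ is a constant plus a sum of independent terms, one for each older token. If $\rho>0$, its variance is at least $c\rho^2T/m$ and its Lyapunov ratio is at most $C/\sqrt T$. The Berry–Esseen theorem bounds the conditional probability of $\|Q\|<2\lambda$ by
$$\frac{C\lambda}\rho\sqrt{\frac mT}+\frac C{\sqrt T}.$$
Put $D=\min\{L^{1/2},(T/m)^{1/4}\}$, which tends to infinity. Up to an event of probability $o(1)$, $\mathcal B$ therefore implies
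$$\|Q\|<2\lambda\qquad\text{and}\qquad\rho\le D\lambda\sqrt{m/T}=o(1).\tag{10}$$
It remains to show that (10) fails w.h.p.

**Step 4: part (a).** If $\Omega(\theta')=0$, then $r_i=l'(0,z_{(i)})$. Nontriviality gives $\rho\ge c$ w.h.p., which excludes (10).

Otherwise write $\Omega=\Omega(\theta')>0$. Optimality under a common rescaling of $\mathbf W_B$ and $\mathbf W_C$ gives
$$\lambda\Omega=-\frac1m\sum_ir_if^\circ_{\theta'}(u_{(i)}).$$
On typical inputs, (6) shows that $f^\circ_{\theta'}$ is a constant of size at most $C\Omega H$, plus an error of at most $C\Omega L^2\sqrt H$. Thus
$$\lambda\le CH|\bar r|+C\rho L^2\sqrt H.$$
Typicality also gives $Q=T\bar\Delta\,\bar r\,\Psi w+O(\rho L^2\sqrt T)$. Under (10), this implies $|\bar r|\le C\lambda/T+C\rho L^2/\sqrt T$. Substituting,
$$\lambda\le C\lambda H/T+C\rho L^2\sqrt H\le C\lambda(L^{-6}+L^{-1/2}),$$
which is impossible.

**Step 5: part (b).** By Lemma B.1(a,c) and (9), $f^\circ_{\theta'}$ is uniformly within $o(1)$ of a function $F$ in one of $e^{CL}$ fixed linear spaces. There is one space for each gate in $\Gamma_T$, and each has dimension at most $CL^2$.

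Since $l'$ is continuous and nondecreasing, the events $\{|l'(F(u),z)|\ge c_0\}$ have the form in (F4). Use (3), $m>L^3$ and a union bound over the spaces. W.h.p., for every such $F$, at least $c_0m/2$ samples lie in this event. Hence $\rho\ge c$, which excludes (10). ∎

## Appendix E. Capacity at a Given Norm

Let $I\subset[0,1]$ be a finite union of closed intervals, and let $\beta\in(-1,1)$. Let $\mathcal G(I,\beta)$ consist of the finite sums
$$f=\sum_a\langle M_a,\Phi_a\rangle,\qquad\sum_a\|M_a\|\le T^{-\beta/2},$$
with any one allowed gate and with rates in $[0,\mathfrak B_{\mathbf A}]$ whose scales lie in $I$. By (1), this class contains every model with scales in $I$ and $R\le T^{-\beta/2}$. Put
$$\operatorname{cap}(I,\beta)=2\int_I(s-\beta)_+\,ds.$$

**Proposition E.1 (Below capacity, all labels can be fitted).** *Let $0<\beta<1$ and $\limsup m/m^*<(1-\beta)^2$. There is $\epsilon_0>0$ such that w.h.p. the following hold.*

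*(a) For every gate and unit vector $r\in\mathbb R^m$, there are a channel $j$ and a rate $a$ with scale in $[\epsilon_0,1-\epsilon_0]$ such that*
$$\Big\|\sum_ir_i\Phi_a(u_{(i)})\mathbf e_j\Big\|\ge T^{\beta/2}.$$

*(b) If $N\ge m+1$, all labels bounded by $\mathfrak B_z$ are interpolated by some $\theta\in\Theta$ with $\Omega(\theta)\le CLT^{-\beta/2}$.*

*Proof.* Choose $\beta'\in(\beta,1)$ and a Lipschitz function $g$ compactly supported in $(\beta',1)$ such that
$$0\le g(s)\le(s-\beta')_+,\qquad2\int g>\limsup m/m^*.$$
Choose $\epsilon_0$ to fit the support of $g$.

For a gate in $\Gamma_T$, let $\mathbf Z$ have rows $Z(u_{(i)})$. By (8), $\sqrt K-\sqrt m\ge cL$. Lemma C.3(b) and (F3) show that $\|\mathbf Z^\top r\|\ge1$ for all unit $r$, except with probability $e^{-cL^2}$. So w.h.p. this holds at all gates in $\Gamma_T$.

For each such gate and each $r$, some basis filter $h$ then has $\|\sum_ir_i\Phi[h](u_{(i)})\|\ge c/L$. By Lemma C.2(b), the absolute values of the coefficients of $h$ sum to at most $L^CT^{-\beta'/2}$. One of its rates therefore satisfies
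$$\Big\|\sum_ir_i\Phi_a(u_{(i)})\Big\|\ge L^{-C}T^{\beta'/2}.$$
Take the largest column, and pass to arbitrary gates by Lemma B.1(a). This proves (a).

For (b), fix a gate and $w=d^{-1/2}(1,\dots,1)$. Let $\mathcal A$ consist of the vectors $(\varphi(u_{(i)}))_{i\le m}$ from (1), over all unit $b$ and all allowed rates. Given a unit $r$, use the rate from (a) in channel $j$ and rate one in the other channels. Align $b$ with the column in (a). Then
$$\sum_ir_i\varphi(u_{(i)})\ge d^{-1/2}T^{\beta/2}-C\sqrt m\ge cT^{\beta/2}.$$
Lemma B.3 represents the labels with $m+1$ weights $t_n$ of sum at most $CLT^{-\beta/2}$. Scale each unit vector $b_n$ by $\sqrt{t_n}$ and take $c_n=\sqrt{t_n}u_\star$. Then $\Omega=\sum t_n$. ∎

**Proposition E.2 (Above capacity, every fit generalizes).** *Let $m\le T$ and $\liminf m/m^*>\operatorname{cap}(I,\beta)$. The labels may depend on the inputs in any way. For every $\eta>0$ there is $\delta>0$ such that w.h.p. every $f\in\mathcal G(I,\beta)$ with $\widehat{\mathcal L}(f)\le\delta$ has $\mathcal E(f)\le\eta$.*

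*Proof.* Fix $\vartheta\in(0,1/2)$ such that
$$(1-\vartheta)^2m\ge(\operatorname{cap}(I,\beta)+\vartheta)m^*$$
for large $T$. Let $0<\epsilon<\vartheta/4$, to be chosen later. Take a Lipschitz $g\ge0$ supported in $[\epsilon/2,1-\epsilon/2]$ with
$$g(s)\ge(s-\beta)_++\epsilon\ \text{ on }I\cap[\epsilon,1-\epsilon],\qquad0<2\int g\le\operatorname{cap}(I,\beta)+3\epsilon.$$

Rounding the gate to $\Gamma_T$ changes $f$ uniformly by $o(1)$. It therefore suffices to treat one gate in $\Gamma_T$, with training error at most $2\delta$ and failure probability $e^{-cL^2}$.

**Step 1: decompose $f$.** For a rate with scale in $I\cap[\epsilon,1-\epsilon]$, project $e^{-a\tau}$ onto $V_g$. The remainder is regular, and its norm is at most $L^CT^{(\beta-\epsilon)/2}$ by Lemma C.2(a). By Lemma C.3(a) and the norm budget, these remainders together contribute a constant plus $O(L^CT^{-\epsilon/2})$ on typical inputs.

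The rates with scale outside $[\epsilon,1-\epsilon]$ are covered by $O(\epsilon L)$ intervals of the kind in Lemma B.1(c). Let $\mathcal N$ be the span of the spaces given by that lemma, the constants, and the entries of $\Phi[h]$ for one $h\in V_g$ with $\int h\ne0$. Then $\dim\mathcal N\le C\epsilon L^2$, with $C$ independent of $\epsilon$. Uniformly over $f$ and typical $u$,
$$f(u)=\xi^\top Z(u)+\nu(u)+o(1)\tag{11}$$
for some $\xi\in\mathbb R^K$ and $\nu\in\mathcal N$ depending on $f$.

**Step 2: most of the sample determines $\xi$ from $\nu$.** Split the sample into a first part of size $m_1=\lceil(1-\vartheta)m\rceil$ and a second part of size $m_2=m-m_1$. Then $K\le(1-\vartheta)m_1$ and $m_2\ge\vartheta m/2\ge cL^2$. Let $\mathbf Z_1,\mathbf Z_2$ be the two feature matrices. By Lemmas B.2 and C.3(b) and (F3), except with probability $e^{-cL^2}$, all inputs are typical and
$$\sigma_{\min}(\mathbf Z_1)\ge c\sqrt m,\qquad\sigma_{\max}(\mathbf Z_2)\le C\sqrt m.$$
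The constants in this display and in the error bounds below depend on $\vartheta$, but not on $\epsilon$ or $\delta$.

Let $\mathbf z_1$ and $\boldsymbol\nu_1$ list the labels and the values of $\nu$ on the first part. With $\mathbf Z_1^+$ the pseudoinverse, define
$$\xi_\nu=\mathbf Z_1^+(\mathbf z_1-\boldsymbol\nu_1),\qquad F_\nu=\xi_\nu^\top Z+\nu.$$
If $\widehat{\mathcal L}(f)\le2\delta$, then (11) gives
$$\|\xi-\xi_\nu\|=\|\mathbf Z_1^+(\mathbf Z_1\xi+\boldsymbol\nu_1-\mathbf z_1)\|\le C\sqrt\delta.$$
Hence $F_\nu$ has mean squared error at most $C\delta$ on the second part. By (11) and Lemma C.3(b), we also have $\mathcal E(f)\le\mathcal E(F_\nu)+C\sqrt\delta+o(1)$.

**Step 3: the rest of the sample validates $F_\nu$.** The functions $F_\nu$ form an affine space of dimension at most $C\epsilon L^2$, determined by the first part alone. Apply (F4) to the second part and the events $\{|F_\nu(u)-z|\ge\eta/4\}$. For the function found in Step 2, the empirical probability of this event is at most $C\delta/\eta^2$. So, except with probability $e^{-c\eta^2L^2}$, all the functions $f$ under consideration satisfy
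$$\mathcal E(f)\le\frac\eta4+\Big(\frac{C\delta}{\eta^2}+C\sqrt\epsilon+\frac\eta4\Big)+C\sqrt\delta+o(1).$$
This is less than $\eta$ for small $\epsilon$ and $\delta$. ∎

**Lemma E.3.** *Suppose the task has short memory and $\beta>0$. Then $\mathcal E(f)\ge\mathcal E_0-o(1)$ uniformly over $f\in\mathcal G(I,\beta)$. If also $m\le T$ and $\liminf m/m^*>\operatorname{cap}(I,\beta)$, there is $\delta>0$ such that w.h.p. $\widehat{\mathcal L}>\delta$ on all of $\mathcal G(I,\beta)$.*

*Proof.* Take $k$ and $z'$ from the definition of short memory. Obtain $u^\circ$ from $u$ by replacing $v_1,\dots,v_k$ with a fixed token. Lemma B.1(b) gives
$$|f(u)-f(u^\circ)|\le CkT^{-\beta/2}=o(1).$$
Since $u^\circ$ is independent of $z'$,
$$\mathcal E(f)\ge\inf_t\mathbb E\min\{1,|t-z'|\}-o(1)\ge\mathcal E_0-o(1).$$
For the second claim, apply Proposition E.2 with $\eta<\liminf\mathcal E_0$. ∎

## Appendix F. Proofs for Theorems 3.2 and 3.3: Threshold and Spectrum

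*Proof of Theorem 3.2.* For (a), take any $\beta\in(0,1)$ with $(1-\beta)^2>\limsup m/m^*$. Proposition E.1(b) gives $J(\hat\theta)\le C\lambda LT^{-\beta/2}$. Therefore
$$\widehat{\mathcal L}(f_{\hat\theta})=o(1),\qquad R(\hat\theta)\le L^CT^{-\beta/2}.\tag{12}$$
Thus $f_{\hat\theta}\in\mathcal G([0,1],\beta/2)$, and Lemma E.3 gives the lower bound on the test error.

For (b), comparison with the teacher gives $J(\hat\theta)\le C\lambda$. Hence $R(\hat\theta)\le C$ and $\widehat{\mathcal L}(f_{\hat\theta})=o(1)$. So $f_{\hat\theta}\in\mathcal G([0,1],\beta)$ for every fixed $\beta\in(-1,0)$. Choose $\beta$ so close to zero that
$$\operatorname{cap}([0,1],\beta)=1-2\beta<\liminf m/m^*.$$
Proposition E.2 then applies for every $\eta>0$. ∎

*Proof of Theorem 3.3.* We use only that (12) holds for every fixed $\beta\in(0,\beta_\alpha)$. This gives the upper bound in (a).

If $\beta_\alpha<\beta<1$, then $\operatorname{cap}([0,1],\beta)=(1-\beta)^2<\alpha$. By Lemma E.3, no model with $R\le T^{-\beta/2}$ has training error $o(1)$. This gives the lower bound in (a).

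By (6), on typical inputs the modes of scale at most $s$ sum to a constant plus $O(R(\hat\theta)L^2T^{s/2})$. The error is $o(1)$ because $s<\beta_\alpha$, which proves (b).

Finally, $\operatorname{cap}([0,1]\setminus U,\beta_\alpha)<\alpha$. By continuity, the same inequality holds for some $\beta\in(0,\beta_\alpha)$. By (a), the class $\mathcal G([0,1]\setminus U,\beta)$ contains all the models considered in (c). Lemma E.3 finishes the proof. ∎

## Appendix G. Proof for Theorem 3.4: Gradient Flow

Fix $\beta\in(0,\beta_\alpha)$. Let $\mathcal U$ be the Euclidean ball of radius $L^{-2}$ about the initial parameters. All rates in $\mathcal U$ are at most $2$, and we take $\mathfrak B_q$ large enough to include all its gates. We show that w.h.p. the flow converges inside $\mathcal U$ to an interpolant satisfying (12). The arguments of Appendix F then give every claim.

**Step 1: the initialization covers all scales.** Partition $[0,L]$ into equal intervals of length between $1/(400L)$ and $1/(200L)$. Cover the unit sphere by finitely many caps of diameter $1/8$. A *cell* consists of a channel $j$, an interval and a cap. State $n$ belongs to the cell if, at initialization:

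- $x_{jn}$ lies in the interval;
- $b_n$ lies in the cap;
- $x_{j'n}\le\beta L/5$ for all $j'\ne j$.

There are $O(L^2)$ cells, and each has probability at least $c/L^2$. Since $N\ge L^3$, Chernoff's bound shows that w.h.p. every cell contains at least $cN/L^2$ states. We work on this event and on the event of Proposition E.1(a).

**Step 2: a large correlation persists on an interval.** Fix $\theta\in\mathcal U$ and a unit vector $r$. Proposition E.1(a) gives a channel $j$ and a point $x_0\in[\epsilon_0L,(1-\epsilon_0)L]$ such that
$$F(x)=\sum_ir_i\Phi_{e^{-x}}(u_{(i)})\mathbf e_j\qquad\text{satisfies}\qquad\|F(x_0)\|\ge T^{\beta/2}.$$
The function $F$ is entire. On the strip $|\Im x|\le1$ we have $\Re e^{-x}>0$, so $\|F\|\le C\sqrt m\,T\le T^2$ there.

Put $G(x)=e^{-(x-x_0)^2}F(x)$. Let $M=\|G(x_1)\|$ be the maximum of $\|G\|$ on $\mathbb R$. Then $M\ge T^{\beta/2}$ and $|x_1-x_0|\le\sqrt{2L}$, so $x_1\in[0,L]$.

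For $|\Im x|\le1/L$, the three-lines theorem gives
$$\|G(x)\|\le M^{1-|\Im x|}(eT^2)^{|\Im x|}\le e^3M.$$
Cauchy's estimate gives $\|G'\|\le e^3LM$ on $\mathbb R$. Thus $\|G(x)-G(x_1)\|\le M/4$ for real $x$ with $|x-x_1|\le1/(100L)$. For these $x$, and every $b$ within $1/4$ of $G(x_1)/M$,
$$b^\top F(x)\ge b^\top G(x)\ge M/2.$$

Take the cell of channel $j$ that contains $x_1$ and $G(x_1)/M$. For each state $n$ in this cell, the last inequality applies to the values of $x_{jn}$ and $b_n$ at $\theta$. The rates of that state in the other channels are at least $T^{-\beta/4}$. Since $w_j\ge c$, Lemma B.1(a) gives
$$\sum_ir_i\varphi_n(u_{(i)})\ge cT^{\beta/2}-C\sqrt m\,T^{\beta/4}\ge cT^{\beta/2}.\tag{13}$$

**Step 3: the flow is short.** Apply (13) to the normalized residual vector, and keep only the derivatives with respect to the $c_n$ in the chosen cell. Since $m\le CL^2$, throughout $\mathcal U$ we obtain
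$$\|\nabla\widehat{\mathcal L}\|\ge\mu\widehat{\mathcal L}^{1/2},\qquad\mu=c\sqrt N\,T^{\beta/2}L^{-2}.$$
While the flow is in $\mathcal U$ and the loss is positive,
$$\frac d{dt}\widehat{\mathcal L}\le-\mu^2\widehat{\mathcal L},\qquad\frac d{dt}\widehat{\mathcal L}^{1/2}\le-\frac\mu2\|\dot\theta\|.$$
The initial loss is at most $\mathfrak B_z^2$. The path length is therefore at most $2\mathfrak B_z/\mu<L^{-2}$. So the flow never leaves $\mathcal U$, and it converges to a point of zero loss.

Since $\mathbf W_C$ starts at zero, the limit satisfies
$$R\le C\sqrt N\,\|\mathbf W_C\|\le C\sqrt N/\mu\le CL^2T^{-\beta/2}.$$
This is (12). ∎

## Appendix H. Proof for Proposition 4.1: Other Spectral Constraints

**(a)** Comparison with the teacher gives $R\le C$ and $\widehat{\mathcal L}=o(1)$. For $a\ge a_0$, the matrix $\Phi_a$ and its derivatives in $(a,\gamma)$ are bounded by
$$C\sum_{k\ge1}ke^{-a_0\Delta_-(k-1)}<\infty.$$
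Round the rates and the gate to a fixed fine grid, merge equal rates, and round the coefficient matrices. For each $\eta>0$, this gives a uniform $\eta$-cover of the models with $R\le C$, whose size does not depend on $T$ or $N$. Hoeffding's inequality on the cover shows that, w.h.p. and for all these models,
$$\mathcal E\le\widehat{\mathcal L}^{1/2}+3\eta.$$
Since $\eta$ is arbitrary, (a) follows.

**(b)** Take $w=\mathbf e_1$ and one block with $a=0$. Use the rows $(\mathbf e_1,0)$ in $\mathbf W_B$ and the rows $(\cos\phi\,u_\star,\sin\phi\,u_\star)$ in $\mathbf W_C$. This block has $\Omega=1$ and computes
$$\ln2\sum_{k=1}^T\cos\big((k-1)\omega\ln2-\phi\big)\,v_{k,1}^2.$$
Let $\mathcal A\subset\mathbb R^m$ be the set of its prediction vectors as $\omega$ and $\phi$ vary. Let $\mathbf X$ be the $m\times T$ matrix whose $i$th row lists $v_{k,1}^2$ for sample $i$. Maximizing over $\phi$ and applying Parseval's identity in $\omega$ gives
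$$\max_{\varphi\in\mathcal A}r^\top\varphi\ge\ln2\,\|\mathbf X^\top r\|.$$

Form a matrix $\mathbf X'$ from the differences of disjoint pairs of columns of $\mathbf X$. Its entries are i.i.d., bounded and centered, and they have positive variance by Assumption 3.1. By (F3), w.h.p.
$$\|\mathbf X^\top r\|\ge\|\mathbf X'^\top r\|/\sqrt2\ge c\sqrt T$$
for every unit $r$. Lemma B.3 gives an interpolant with $m+1$ blocks and $\Omega\le C\sqrt{m/T}$. Every minimizer obeys the same bound.

The step size is constant and the transition matrices have operator norm at most one. So changing $v_1,\dots,v_k$, with $k=T^{o(1)}$, changes the output of a minimizer by at most $Ck\Omega\le CkT^{-\epsilon/2}=o(1)$. The independence argument in Lemma E.3 now gives $\mathcal E\ge\mathcal E_0-o(1)$. ∎
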